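# The Cost of Denominator Curvature in High-Dimensional Structured Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls are needed to bring the lifted stationary residual of a fractional program with a convex denominator below $\varepsilon$. If the denominator has a $\Lambda$-Lipschitz gradient and the other problem constants are fixed, the single-loop algorithm FPSA of Han, Tao and Xia, with a step size of order $1/\Lambda$, needs $O(\Lambda/\varepsilon^2)$ iterations. We prove that the exponent of $\Lambda$ is optimal in the limit of small $\varepsilon$, even for $1$-Lipschitz denominators. For each fixed $\varepsilon\le1/1600$ and all large $\Lambda$, every randomized algorithm needs $\Omega_\varepsilon(\Lambda^{\gamma(\varepsilon)})$ calls in the worst case, where $\gamma(\varepsilon)>0$ and $\gamma(\varepsilon)\ge1-O(1/\log(1/\varepsilon))$. The oracle supplies values, gradients and proximal points of the denominator. The hard instances are semialgebraic and have dimension polynomial in $\Lambda$. Their numerator is constant, and their feasible set is a known product of scaled simplices that depends on $\varepsilon$ and $\Lambda$.

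**keywords:** fractional programming, oracle complexity, lifted stationary point, convex maximization

## 1 Introduction

This paper concerns the complexity of the fractional program

$$\min_{\mathbf x\in\mathcal S}\ F(\mathbf x):=\frac{g(\mathbf x)+h(\mathbf x)}{f(K\mathbf x)},\tag{1}$$

where $\mathcal S$ is convex and compact, $f$ and $g$ are convex, $h$ is smooth and $K$ is linear. Han, Tao and Xia [7] proposed a single-loop proximal subgradient algorithm, FPSA, for (1). They proved its convergence to an exact lifted stationary point under a Kurdyka–Łojasiewicz (KL) assumption, when either $f^*$ is calm along the iterates or $\nabla f$ is Lipschitz continuous. Their experiments measure accuracy by the lifted stationary residual

$$\operatorname{StatRes}(\mathbf x)=\operatorname{dist}\Big(\mathbf 0,\ f(K\mathbf x)\big(\partial g(\mathbf x)+\nabla h(\mathbf x)+N_{\mathcal S}(\mathbf x)\big)-(g+h)(\mathbf x)\,K^\top\partial f(K\mathbf x)\Big).$$

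Two quantities attached to the denominator may affect the cost of making this residual small: its slope (the Lipschitz constant of $f\circ K$) and its curvature $\Lambda$ (the Lipschitz constant of the gradient). Two special cases are worth keeping in mind.

- **(a) Smoothed norms.** The sparse recovery model in [7] has the largest-$\kappa$ norm as its denominator. Its Moreau envelope with parameter $1/\Lambda$ has curvature $\Lambda$, while its slope stays bounded as $\Lambda\to\infty$.
- **(b) Convex maximization.** If $g=0$, $h=1$ and $K=I$, then (1) maximizes $f$ over $\mathcal S$. For differentiable $f$,

$$\operatorname{StatRes}(\mathbf x)=\operatorname{dist}\big(\nabla f(\mathbf x),N_{\mathcal S}(\mathbf x)\big).\tag{2}$$

Convergence results for (1) and related models are given in [2, 3, 7, 15]. For the closely related difference-of-convex algorithm, worst-case rates and slow examples appear in [1, 6]. It is also observed in [1] that its residual need not tend to zero when both components are nonsmooth. These results concern particular algorithms.

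For arbitrary algorithms, the closest result is that of Carmon, Duchi, Hinder and Sidford [4]. They proved that $\Omega(\Lambda/\varepsilon^2)$ calls are needed to find an $\varepsilon$-stationary point of a general $\Lambda$-smooth function with bounded initial gap. Their functions can be made convex by adding $\Lambda\|\mathbf x\|^2/2$, but the slope on the relevant region then grows with $\Lambda$. Kornowski and Shamir [13] proved that approaching points with small subgradients is exponentially hard for general Lipschitz functions under local oracles. Recent lower bounds for Goldstein stationarity [5, 12] also concern general Lipschitz functions.

Convexity together with a bounded slope is a strong restriction, and it removes $\Lambda$ from several other guarantees. In case (b), the linearization gap can be reduced to $\varepsilon$ in $O(1/\varepsilon)$ calls [9]. Goldstein stationarity of a difference of Lipschitz convex functions is attainable deterministically at a dimension-free cost [11]. The descent inequality for FPSA does not involve $\Lambda$ either. This suggests the following question:

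*If the denominator is convex with bounded slope, can some algorithm reach a fixed value of* StatRes *at a cost far below $\Lambda$, for instance polylogarithmic in $\Lambda$?*

We show that the answer is negative in high dimension, already in case (b). For fixed small $\varepsilon$ and large $\Lambda$, the worst-case cost is at least a constant multiple of $\Lambda^{1-O(1/\log(1/\varepsilon))}$ (Theorem 5.1). FPSA achieves $O(\Lambda/\varepsilon^2)$ (Theorem 3.1). To our knowledge, no lower bound polynomial in $\Lambda$ was known at fixed accuracy for this class.

The proof reveals hidden coordinates one stage at a time, a standard technique [4, 14, 16]. Its use of a counter on geometrically decreasing scales is in the spirit of Klee and Minty [10]. The new ingredients are a counter that runs for exponentially long although a fixed fraction of its digits can be incremented at every step, and a convex realization of that counter.

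Section 2 fixes the notation and the oracle. Section 3 proves the upper bound. Section 4 constructs the hard instance, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $[M]=\{1,\dots,M\}$ and $a_+=\max\{a,0\}$. The normal cone of $\mathcal S$ at $\mathbf x$ is $N_{\mathcal S}(\mathbf x)$. If $\mathbf e\ne\mathbf 0$ is a feasible direction at $\mathbf x$, then

$$\operatorname{dist}(\mathbf y,N_{\mathcal S}(\mathbf x))\ge\langle\mathbf y,\mathbf e\rangle/\|\mathbf e\|.\tag{3}$$

For convex $Q$ and $\mu>0$, the point $\operatorname{Prox}_{Q,\mu}(\mathbf q)$ minimizes $Q+\|\cdot-\mathbf q\|^2/(2\mu)$. We set $\operatorname{Prox}_{Q,0}(\mathbf q)=\mathbf q$.

**Lemma 2.1** ([8, Chapter VI, Theorem 4.4.2]). *Let $\mathcal T$ be a compact metric space, and let $\Phi:\mathbb R^n\times\mathcal T\to\mathbb R$ be continuous and convex in its first argument. The subdifferential of $\max_\tau\Phi(\cdot,\tau)$ at $\mathbf x$ is the convex hull of the sets $\partial_{\mathbf x}\Phi(\mathbf x,\tau)$ over all maximizers $\tau$ of $\Phi(\mathbf x,\cdot)$.*

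**Lemma 2.2.** *Let $Q$ be convex and $1$-Lipschitz, and let*

$$f(\mathbf x)=1+\min_{\mathbf x'}\Big\{Q(\mathbf x')+\tfrac\Lambda2\|\mathbf x-\mathbf x'\|^2\Big\}.\tag{4}$$

*Then $f$ is convex and $1$-Lipschitz, and $\nabla f$ is $\Lambda$-Lipschitz. Given $\mathbf q$ and $\mu\ge0$, put $\mu'=\mu+1/\Lambda$, $\mathbf x'=\operatorname{Prox}_{Q,\mu'}(\mathbf q)$ and $\mathbf y=(\mathbf q-\mathbf x')/\mu'\in\partial Q(\mathbf x')$. Then $\mathbf p=\operatorname{Prox}_{f,\mu}(\mathbf q)$ satisfies*

$$\mathbf p=\mathbf q-\mu\mathbf y,\qquad\nabla f(\mathbf p)=\mathbf y,\qquad f(\mathbf p)=1+Q(\mathbf x')+\|\mathbf y\|^2/(2\Lambda).$$

*Proof.* The first assertion lists standard properties of the Moreau envelope. The point $\mathbf q-\mu\mathbf y$ equals $\mathbf x'+\mathbf y/\Lambda$. At this point the minimum in (4) is therefore attained at $\mathbf x'$, and the gradient of $f$ is $\mathbf y$. This is the optimality condition for $\operatorname{Prox}_{f,\mu}(\mathbf q)$. ∎

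For the upper bound we work in the setting of [7], with the constants made explicit.

**Assumption 2.3.**

- (a) $\mathcal S$ is nonempty, convex and compact. The function $g$ is proper, convex and lower semicontinuous, and $\operatorname{ri}\mathcal S\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset$.
- (b) $\nabla h$ is $L$-Lipschitz on an open set containing $\mathcal S$, and $g+h\ge0$ on $\mathcal S$.
- (c) $f$ is proper, convex and lower semicontinuous, with $K(\mathcal S)\subseteq\operatorname{int}\operatorname{dom}f$. For $\mathbf x\in\mathcal S$ and $\mathbf y\in\partial f(K\mathbf x)$, we have $0<f_{\min}\le f(K\mathbf x)\le f_{\max}$ and $\|K^\top\mathbf y\|\le\ell$.

**Definition 2.4.** An *oracle call* consists of a point $\mathbf q$, which need not be feasible, and a number $\mu\ge0$. The answer is $\mathbf p=\operatorname{Prox}_{f,\mu}(\mathbf q)$, together with $f(\mathbf p)$ and $\nabla f(\mathbf p)$. An *algorithm* knows $\mathcal S,g,h,K$ completely, makes adaptive and possibly randomized calls, and returns a point of $\mathcal S$. Only calls are counted.

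FPSA uses one call per iteration, with $\mu=0$.

## 3 Upper bound

Starting from $\mathbf x^0=\mathbf u^0\in\mathcal S\cap\operatorname{dom}g$ and $\theta_0=F(\mathbf x^0)$, FPSA computes

$$\begin{aligned}
\mathbf y^{k+1}&\in\partial f(K\mathbf x^k),\\
\mathbf x^{k+1}&=\arg\min_{\mathbf x\in\mathcal S}\Big\{g(\mathbf x)+\tfrac1{2\delta}\|\mathbf x-\mathbf u^k+\delta\nabla h(\mathbf x^k)-\delta\theta_kK^\top\mathbf y^{k+1}\|^2\Big\},\\
\mathbf u^{k+1}&=(1-\sigma)\mathbf u^k+\sigma\mathbf x^{k+1},\\
\theta_{k+1}&=F(\mathbf x^{k+1})+\frac{\|\mathbf x^{k+1}-\mathbf u^{k+1}\|^2}{2\delta f(K\mathbf x^{k+1})}.
\end{aligned}$$

Write $\mathbf a^k=\mathbf x^{k+1}-\mathbf x^k$ and $\mathbf b^k=\mathbf u^{k+1}-\mathbf u^k$. The descent inequality of [7, Section 3.2] states that

$$f(K\mathbf x^{k+1})(\theta_k-\theta_{k+1})\ge\frac{1-\delta L}{2\delta}\|\mathbf a^k\|^2+\frac{2-\sigma}{2\sigma\delta}\|\mathbf b^k\|^2.\tag{5}$$

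A rate follows by a routine argument.

**Theorem 3.1.** *Let Assumption 2.3 hold, with $0<\sigma<2$, $0<\delta\le1$ and $\delta L\le1/2$. For every $N\ge1$ there is $k<N$ with the following properties, where $C$ depends only on $\sigma,\theta_0,f_{\min},f_{\max},\ell$.*

*(i) $\|\mathbf a^k\|\le C\sqrt{\delta/N}$, and*

$$\operatorname{dist}\big(F(\mathbf x^{k+1})K^\top\mathbf y^{k+1},\ (\partial g+\nabla h+N_{\mathcal S})(\mathbf x^{k+1})\big)\le C/\sqrt{\delta N}.$$

*(ii) If $f\circ K$ has a $\Lambda$-Lipschitz gradient on $\mathcal S$, with $\Lambda\ge1$, and $\delta=1/(\Lambda+2L)$, then $\operatorname{StatRes}(\mathbf x^{k+1})\le C\sqrt{(\Lambda+L)/N}$.*

*Proof.* (i) The sequence $\theta_k$ is nonnegative and nonincreasing, so $\theta_k-\theta_{k+1}\le\theta_0/N$ for some $k<N$. By (5), $\|\mathbf a^k\|+\|\mathbf b^k\|\le C\sqrt{\delta/N}$. Since $\mathbf x^{k+1}-\mathbf u^{k+1}=(1-\sigma)\mathbf b^k/\sigma$, we also have $0\le\theta_k-F(\mathbf x^{k+1})\le C/N$. The optimality condition for $\mathbf x^{k+1}$ reads

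$$\theta_kK^\top\mathbf y^{k+1}-\nabla h(\mathbf x^k)-\mathbf b^k/(\sigma\delta)\in(\partial g+N_{\mathcal S})(\mathbf x^{k+1}).$$

Hence the distance in (i) is at most $\|\mathbf b^k\|/(\sigma\delta)+L\|\mathbf a^k\|+C\ell/N$, which gives the claim.

(ii) Replacing $K^\top\mathbf y^{k+1}$ by $\nabla(f\circ K)(\mathbf x^{k+1})$ changes that distance by at most $\theta_0\Lambda\|\mathbf a^k\|$. Multiplication by $f(K\mathbf x^{k+1})\le f_{\max}$ finishes the proof. ∎

**Remark 3.2.** Assertion (i) does not involve $\Lambda$. Curvature enters only when the numerator and the denominator must be differentiated at the same point, as they are in StatRes.

## 4 Proposed hard instance

Fix integers $M\ge5$ and $d\ge1$, and put

$$t=\lceil d/M\rceil,\qquad T=(M/4)^d-1.$$

We encode a counter with $d$ digits, each on its own length scale. The $d$ scales share one Lipschitz constant, so a digit that can be incremented contributes only about $1/\sqrt d$ to the residual. These contributions are orthogonal. A residual independent of $d$ thus requires a fixed fraction of the digits to be available for incrementing at once.

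### 4.1 A counter with many admissible increments

Let $z\in\{0,\dots,M\}^d$. For a position $j$ with $z_j<M$, define the increment

$$z^{+j}=(z_1,\dots,z_{j-1},z_j+1,0,\dots,0).$$

**Lemma 4.1.** *There are a real-valued rank function $r$ and sets $O(z)\subseteq\{j:z_j<M\}$ such that:*

*(i) $r(0,\dots,0)=0$, and $r(z^{+j})\le r(z)+1$ for $j\in O(z)$;*

*(ii) $|O(z)|=t$ whenever $r(z)<T$;*

*(iii) replacing a suffix of $z$ by zeros does not increase $r(z)$.*

*Proof.* Let $B=1+M/2$ and $G=M+1$. For $\lambda\in[0,1]$, set $A_{d+1}(\lambda)=\lambda$ and

$$A_j(\lambda)=\min\Big\{GA_{j+1}(\lambda),\ A_{j+1}(\lambda)+\tfrac12(M-z_j)B^{d-j}\Big\},\qquad j=d,\dots,1.$$

Each step of this recursion is nondecreasing in $A_{j+1}$. By induction, $A_j(\lambda)\le B^{d-j+1}$, with equality if $\lambda=1$ and $z_j=\dots=z_d=0$. Define

$$A(z)=A_1(1),\qquad r(z)=\big(B^d-A(z)\big)/G^{t-1}.$$

Then $r(0,\dots,0)=0$ and (iii) holds.

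Suppose first that fewer than $t$ positions have $z_j<M$, and set $O(z)=\emptyset$. Since $A_j=A_{j+1}$ when $z_j=M$, we have $A(z)\le G^{t-1}$. Also $G^{t-1}\le(M+1)^{d/M}\le2^d$. Thus $r(z)\ge B^d/G^{t-1}-1\ge T$, which is consistent with (ii).

Now suppose that at least $t$ positions have $z_j<M$. Call such a position *tight at $\lambda$* if the first term attains the minimum, that is, if

$$MA_{j+1}(\lambda)\le\tfrac12(M-z_j)B^{d-j}.$$

The function $A_{j+1}$ is continuous, nondecreasing and zero at $0$. So $j$ is tight exactly on an interval $[0,\lambda_j]$. Let $O(z)$ consist of $t$ positions with the largest $\lambda_j$, and let $\lambda^*$ be the smallest of these $t$ numbers.

For $\lambda>\lambda^*$, at most $t-1$ positions are tight, so the piecewise affine function $A_1$ has slope at most $G^{t-1}$. Therefore

$$A_1(\lambda^*)\ge A(z)-G^{t-1}.$$

Every $j\in O(z)$ is tight at $\lambda^*$, so $A_{j+1}(\lambda^*)\le B^{d-j}/2$ and

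$$A_j(\lambda^*)\le B^{d-j}+\tfrac12(M-z_j-1)B^{d-j}.$$

The right-hand side is the value of $A_j(1)$ for the word $z^{+j}$. The two words agree before position $j$, so monotonicity gives $A(z^{+j})\ge A_1(\lambda^*)\ge A(z)-G^{t-1}$. This proves (i). ∎

### 4.2 The feasible set and a convex function

Fix semialgebraic $C^2$ functions $\alpha,\beta:[0,1]\to[0,1]$ with

$$\alpha^2+\beta^2=1,\qquad\beta=0\ \text{on }[0,1/4],\qquad\alpha=0\ \text{on }[3/4,1].$$

For example, take $(\alpha,\beta)=(1-\psi^2,2\psi)/(1+\psi^2)$, where $\psi$ is a piecewise polynomial $C^2$ step from $0$ to $1$ on $[1/4,3/4]$. Let the absolute constant $b\ge1$ bound the absolute values of their first and second derivatives. Define

$$\varrho=\frac1{160bM},\quad w_j=\frac{\varrho^j}2,\quad\eta=\Big(\frac\varrho2\Big)^d,\quad\Delta=64M^2d\,2^{d/2}\eta,\quad\nu=2\sqrt{\Delta/w_d}.$$

Since $\Delta/w_d=128M^2d\,2^{-d/2}$, the following inequalities hold once $d$ is large in terms of $M$. We assume them from now on:

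$$\nu\le\frac1{32bdM},\qquad\Delta<\frac{w_d}{32},\qquad\eta\le\frac{w_d}{200M}.\tag{6}$$

**Feasible set.** Words over $\{0,\dots,M\}$ form a tree. A *node* is a word $v$ of length $|v|<d$, and a *leaf* is a word of length $d$. Write $w_v=w_{|v|}$. Each pair $(v,i)$, with $v$ a node and $i\in[M]$, receives a block of $D$ coordinates, where $D$ is chosen in Section 5.

The set $\mathcal S$ consists of the nonnegative vectors whose $MD$ coordinates at each node $v$ sum to $w_v$. It is a product of scaled simplices. It lies in the unit ball because $\sum_j(M+1)^jw_j^2\le1$.

**Keys.** In each block $(v,i)$, one coordinate is designated as the *key*. Its value at $\mathbf x$ is denoted by $\xi_{v,i}(\mathbf x)$. The *rank* of this key is $r(v,i,0,\dots,0)$.

**Controls.** A *control* $\tau$ assigns a pair $(i_v,s_v)\in[M]\times[0,1]$ to each node. It defines a random descent of the tree, which moves from $v$ to the child $v0$ with probability $\alpha(s_v)^2$ and to the child $vi_v$ with probability $\beta(s_v)^2$. We use two quantities derived from it:

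- The *weight* $\omega_v$ is the square root of the probability that the descent from the root visits $v$.
- The number $\pi_{v,i}$ is the probability that the descent started at $v$ ends at a leaf $z$ with $j\in O(z)$ and $z_j=i-1$, where $j=|v|+1$. For such a leaf, $z^{+j}=(v,i,0,\dots,0)$.

Both are continuous in $\tau$. Moreover, $\sum_i\pi_{v,i}\le1$, and $\sum_v\omega_v^2=d$ when the sum runs over all nodes. Define

$$\Phi(\mathbf x,\tau)=\sum_v\omega_v\Big[\sum_{i=1}^M4i\big(\xi_{v,i}-\eta+16M\eta\,\pi_{v,i}\big)_++s_v\big(3\xi_{v,i_v}-2w_v\big)_+-\frac{w_v}2s_v^2\Big],\tag{7}$$

$$P(\mathbf x)=\max_\tau\Phi(\mathbf x,\tau).$$

The last two terms in the bracket steer the descent towards a key that carries most of the mass at $v$, and towards the child $v0$ if there is no such key. The first term leaves a small key invisible unless the counter admits the corresponding increment.

The function $P$ is convex, semialgebraic and nonnegative. Every subgradient $\mathbf y$ of $\Phi(\cdot,\tau)$ vanishes off the keys, and its entry at the key $(v,i)$ satisfies

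$$0\le y_{v,i}\le(4i+3)\omega_v,\qquad y_{v,i}\ge4i\,\omega_v\ \text{ if }\ \xi_{v,i}-\eta+16M\eta\,\pi_{v,i}>0.\tag{8}$$

Consequently, $P$ is Lipschitz with constant $L_P:=6M^{3/2}\sqrt d$.

### 4.3 Maximizing controls and the residual

Fix $\mathbf x$. Let $\Phi^0$ be (7) with every $\pi_{v,i}$ replaced by zero. Let $U_v(\tau)$ be the corresponding sum over the subtree rooted at $v$, with weights computed from $v$. Put $V_v=\max_\tau U_v(\tau)\ge0$, and $U_z=V_z=0$ for leaves. Define

$$H_v(i,s)=s\,(3\xi_{v,i}-2w_v)_+-\tfrac12w_vs^2+\alpha(s)V_{v0}+\beta(s)V_{vi}.$$

With $C_v=\sum_i4i(\xi_{v,i}-\eta)_+$, we have

$$U_v(\tau)\le C_v+H_v(i_v,s_v),\qquad V_v=C_v+\max H_v.\tag{9}$$

**Lemma 4.2.** *If $\tau$ maximizes $\Phi(\mathbf x,\cdot)$ and $\omega_v>0$, then $H_v(i_v,s_v)\ge\max H_v-\Delta$. Also, $P(\mathbf 0)\le\Delta$.*

*Proof.* Write $\Phi-\Phi^0=\sum_u\omega_uE_u$. Each $E_u$ lies in $[0,64M^2\eta]$ and is $64M^2\eta$-Lipschitz in each $\pi_{u,i}$.

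Replace $\tau$ on the subtree of $v$ by a maximizer of $U_v$. This increases $\Phi^0$ by $\omega_v(V_v-U_v(\tau))$. We bound the possible decrease of $\Phi-\Phi^0$ one depth at a time.

Since $\alpha+\beta\le\sqrt2$, the weights at one depth of the subtree sum to at most $2^{d/2}\omega_v$. That depth loses at most $64M^2\eta\,2^{d/2}\omega_v$.

At a proper ancestor $u$ of $v$, at most one number $\pi_{u,i}$ changes, and by at most $(\omega_v/\omega_u)^2$. The term $\omega_uE_u$ therefore loses at most $64M^2\eta\,\omega_v$.

No other term changes, so the total loss is at most $\omega_v\Delta$. Optimality of $\tau$ gives $V_v-U_v(\tau)\le\Delta$, and (9) proves the first claim. The second follows from $\Phi^0(\mathbf 0,\tau)\le0$ and $\Phi-\Phi^0\le\Delta$. ∎

For an integer $m\ge0$, call $\mathbf x$ *$m$-shallow* if $\xi_{v,i}(\mathbf x)<\eta$ for every key of rank greater than $m$. Such points form an open set.

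Let $P_m$ be defined like $P$, after deleting from (7) all positive-part terms that contain a key of rank greater than $m$. Then $P_m$ is convex, $P_m\le P$, and $P_m$ depends only on the locations of the keys of rank at most $m$.

**Lemma 4.3.** *Let $\mathbf x$ be $m$-shallow, and let $\tau$ maximize $\Phi(\mathbf x,\cdot)$. Then every leaf of positive weight has rank at most $m$, and $P(\mathbf x)=P_{m+1}(\mathbf x)$.*

*Proof.* Suppose that a leaf $z$ has positive weight and $r(z)>m$. Write $z=(v,i,0,\dots,0)$ with $i\ge1$. Then $\omega_v>0$, $i_v=i$ and $s_v>1/4$.

By Lemma 4.1(iii), the key $(v,i)$ and all keys in the subtree of $vi$ have rank greater than $m$. They are all smaller than $\eta$, so $V_{vi}=0$ and

$$H_v(i,s_v)\le V_{v0}-w_v/32=H_v(i,0)-w_v/32.$$

This contradicts Lemma 4.2 and (6).

Consequently, $\omega_v\pi_{v,i}>0$ implies, by Lemma 4.1(i), that the key $(v,i)$ has rank at most $m+1$. All terms deleted in $P_{m+1}$ thus vanish at $(\mathbf x,\tau)$. Hence $P_{m+1}(\mathbf x)\ge\Phi(\mathbf x,\tau)=P(\mathbf x)$. ∎

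Subgradients of $P$ are averages over all maximizing controls, and averaging could shrink the residual. The next lemma prevents this near $\mathcal S$, by showing that all maximizing controls define almost the same descent.

**Lemma 4.4.** *Let $\mathbf x\in\mathcal S$ and $\|\mathbf x'-\mathbf x\|\le\eta/2$. For each node $v$ there is a pair $(i_v^*,s_v^*)$ with the following properties.*

*(i) If $\tau$ maximizes $\Phi(\mathbf x',\cdot)$ and $\omega_v>0$, then $|s_v-s_v^*|\le\nu$. If also $\beta(s_v)>0$, then $i_v=i_v^*$.*

*(ii) If $s_v^*>0$, then $\xi_{v,i_v^*}(\mathbf x)>0$.*

*(iii) If $s_v^*\le13/16$, then $\xi_{v,i}(\mathbf x)\le0.99w_v$ for all $i$.*

*Proof.* We evaluate $V_v$ and $H_v$ at $\mathbf x'$. The bracket of $\Phi^0$ at $v$ is at most $4Mw_v+2w_v\le5Mw_v$. Since $\sqrt2\varrho\le1/2$, induction from the leaves gives $V_v\le10Mw_v$. The values at the children of $v$ are therefore at most $10M\varrho w_v=w_v/(16b)$.

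It follows that the first two derivatives of $\alpha V_{v0}+\beta V_{vi}$ are at most $w_v/8$ in absolute value. Each $H_v(i,\cdot)$ is thus strongly concave with modulus at least $w_v/2$. Any point where it is within $\Delta$ of its maximum lies within $\nu$ of its maximizer.

At most one index $i$ has $\xi_{v,i}(\mathbf x')>2w_v/3$. Let $i_v^*$ be that index, or any index if there is none. Let $s_v^*$ maximize $H_v(i_v^*,\cdot)$. Whenever $\xi_{v,i}(\mathbf x')\le2w_v/3$, the function $H_v(i,\cdot)$ has derivative zero at $0$ and is maximized there. This proves (ii).

For (i), suppose first that $i_v\ne i_v^*$. Lemma 4.2 gives $s_v\le\nu<1/4$, so $\beta(s_v)=0$ and $H_v(i_v^*,s_v)\ge H_v(i_v,s_v)$. Whether or not $i_v=i_v^*$, we conclude that $H_v(i_v^*,s_v)\ge\max H_v-\Delta$. Hence $|s_v-s_v^*|\le\nu$.

For (iii), the derivative of $H_v(i_v^*,\cdot)$ at $s_v^*<1$ is nonpositive. Thus

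$$\big(3\xi_{v,i_v^*}(\mathbf x')-2w_v\big)_+\le w_vs_v^*+w_v/8\le15w_v/16.$$

So all keys of $\mathbf x'$ at $v$ are at most $47w_v/48$, and (6) gives the claim. ∎

**Theorem 4.5.** *Let $\mathbf x\in\mathcal S$ and $\|\mathbf x'-\mathbf x\|\le\eta/2$. If $\mathbf x'$ is $m$-shallow for some $m<T$, then*

$$\operatorname{dist}(\mathbf y,N_{\mathcal S}(\mathbf x))\ge\tfrac38\sqrt{d/M}\qquad\text{for all }\mathbf y\in\partial P(\mathbf x').$$

*Proof.* Fix one maximizer $\bar\tau$ of $\Phi(\mathbf x',\cdot)$, and mark its quantities with a bar. Let $\tau$ be an arbitrary maximizer.

*Step 1: comparison of the descents.* Consider a node where both weights are positive. By Lemma 4.4(i), the two transition laws differ in total variation by $|\beta(s_v)^2-\beta(\bar s_v)^2|\le4b\nu$.

Couple the descents from such a node step by step. While they agree, they visit only nodes where both weights are positive. They therefore separate with probability at most $4b\nu d\le1/(8M)$. This gives

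$$|\pi_{v,i}-\bar\pi_{v,i}|\le\frac1{8M}\ \text{ if }\omega_v\bar\omega_v>0,\qquad\sum_v(\bar\omega_v^2-\omega_v^2)_+\le\frac d{8M}.\tag{10}$$

*Step 2: good nodes.* By Lemmas 4.3 and 4.1(ii), every leaf of positive weight has $|O(z)|=t$. Taking the expectation over the descent gives

$$\sum_v\bar\omega_v^2\sum_i\bar\pi_{v,i}=t\ge d/M.$$

Call $v$ *good* if $\bar\omega_v>0$ and $\sum_i\bar\pi_{v,i}\ge1/(2M)$. The other nodes contribute at most $d/(2M)$ to the last sum. Hence

$$W:=\sum_{v\text{ good}}\bar\omega_v^2\ge\frac d{2M}.\tag{11}$$

*Step 3: a direction at each good node.* Under $\bar\tau$, only the children $v0$ and $vi_v^*$ can be visited from a good node $v$. So $\bar\pi_{v,i}\ge1/(4M)$ for $i=1$ or for $i=i_v^*+1$. Fix such an $i$. If $\omega_v>0$, then (10) gives $\pi_{v,i}\ge1/(8M)$, and

$$\xi_{v,i}(\mathbf x')-\eta+16M\eta\,\pi_{v,i}\ge-\eta/2-\eta+2\eta>0.$$

Thus every $\mathbf y\in\partial_{\mathbf x}\Phi(\mathbf x',\tau)$ has $y_{v,i}\ge4i\,\omega_v$. This also holds when $\omega_v=0$.

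We now choose a vector $\mathbf e_v$, independent of $\tau$, that moves one unit of mass from a positive coordinate of $\mathbf x$ to another coordinate at $v$.

- If $i=i_v^*+1$, then $\bar s_v>1/4$, so $s_v^*>0$. By Lemma 4.4(ii), we may move mass from the key $i_v^*$ to the key $i_v^*+1$.
- If $i=1$ and $\mathbf x$ has a positive non-key coordinate at $v$, move mass from that coordinate to the key $1$.
- Otherwise $i=1$ and the keys of $\mathbf x$ at $v$ sum to $w_v$. Here $\bar s_v<3/4$, so $s_v^*\le13/16$. By Lemma 4.4(iii), two keys $l<l'$ are at least $w_v/(100M)$. By (6), both exceed $\eta$ at $\mathbf x'$. Move mass from the key $l$ to the key $l'$.

In each case, (8) gives $\langle\mathbf y,\mathbf e_v\rangle\ge\omega_v$.

*Step 4: summation.* The vector $\mathbf e=\sum_{v\text{ good}}\bar\omega_v\mathbf e_v$ is a feasible direction at $\mathbf x$, with $\|\mathbf e\|=\sqrt{2W}$. By (10) and (11),

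$$\langle\mathbf y,\mathbf e\rangle\ge\sum_{v\text{ good}}\bar\omega_v\omega_v\ge\sum_{v\text{ good}}\min\{\bar\omega_v^2,\omega_v^2\}\ge W-\frac d{8M}\ge\frac{3W}4.$$

By Lemma 2.1, the same bound holds for all $\mathbf y\in\partial P(\mathbf x')$. The theorem follows from (3) and (11). ∎

## 5 Lower bound

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/1600]$, there are positive numbers $c,\Lambda_0,\gamma$, depending only on $\varepsilon$, with*

$$\gamma\ge1-\frac C{\log(1/\varepsilon)}$$

*and the following property. For every $\Lambda\ge\Lambda_0$, there are $n\le8\Lambda^6$, a product of scaled simplices $\mathcal S$ in the unit ball of $\mathbb R^n$, and a finitely supported distribution of functions $f:\mathbb R^n\to\mathbb R$ such that:*

*(i) each $f$ is convex, semialgebraic and $1$-Lipschitz, has a $\Lambda$-Lipschitz gradient, and satisfies $1\le f\le2$ on $\mathcal S$;*

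*(ii) on problem (1) with $g=0$, $h=1$ and $K=I$, every algorithm making at most $c\Lambda^\gamma$ oracle calls returns a point with $\operatorname{StatRes}\le\varepsilon$ with probability at most $1/\Lambda$.*

*Proof.* *Step 1: parameters.* Set

$$M=\lfloor(64\varepsilon)^{-1/2}\rfloor\ge5,\qquad R=2/\varrho=320bM,\qquad\gamma=\frac{\log(M/4)}{\log R}>0.$$

Since $R\ge\varepsilon^{-1/2}$, we have $1-\gamma\le2\log(1280b)/\log(1/\varepsilon)$.

Let $d$ be the largest integer with $2R^d\le\Lambda$. Then $1/\Lambda\le\eta/2$ and $(M/4)^d>(\Lambda/(2R))^\gamma$. Put $c=(2R)^{-\gamma}/2$ and $N=\lfloor c\Lambda^\gamma\rfloor$. For large $\Lambda$, (6) holds and $N<T$.

Take $J=\lfloor25/\eta^2\rfloor+1\le7\Lambda^2$ and $D=\lceil7\Lambda^5\rceil$. There are $(M+1)^d-1\le\Lambda$ blocks, so $n\le8\Lambda^6$. Choose the keys independently and uniformly in their blocks. Define

$$Q(\mathbf x)=\max\Big\{\frac{P(\mathbf x)}{2L_P},\ \|\mathbf x\|-2\Big\},$$

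and define $Q_m$ in the same way from $P_m$. Let $f$ be given by (4).

By Lemma 4.2, $0\le P(\mathbf x)/(2L_P)\le(1+\|\mathbf x\|)/2$. Therefore $Q=P/(2L_P)$ where $\|\mathbf x\|<2$, and $Q=Q_m=\|\cdot\|-2$ where $\|\mathbf x\|>5$. Lemma 2.2 now gives (i), since maximization and minimization preserve semialgebraicity.

*Step 2: one call advances at most one rank.* Call $\mathbf q$ *$m$-blind* if no key of rank greater than $m$ is among the $J$ entries of $\mathbf q$ of largest absolute value in its block. Ties are broken by index.

Let $\mathbf q$ be $m$-blind, and let $\mathbf x'=\operatorname{Prox}_{Q,\mu'}(\mathbf q)$ with $\mu'>0$. By (8), a subgradient of $Q$ at $\mathbf x'$ is a nonnegative vector supported on the keys plus a nonnegative multiple of $\mathbf x'$. Thus

$$a\mathbf x'=\mathbf q-\mathbf v$$

for some $a\ge1$ and some $\mathbf v\ge\mathbf 0$ supported on the keys.

Each key of $\mathbf x'$ of rank greater than $m$ is consequently bounded above by the absolute value of each of $J$ non-key coordinates of $\mathbf x'$. If $\|\mathbf x'\|\le5$, that key is at most $5/\sqrt J<\eta$. We have shown that

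$$\|\mathbf x'\|>5\quad\text{or}\quad\mathbf x'\text{ is }m\text{-shallow}.\tag{12}$$

In either case $Q=Q_{m+1}$ on a neighborhood of $\mathbf x'$, using Lemma 4.3 in the second case. By convexity, $\mathbf x'$ is also the proximal point for $Q_{m+1}$. Lemma 2.2 shows that a call at an $m$-blind point receives the same answer when $Q$ is replaced by $Q_{m+1}$.

*Step 3: all calls are blind with high probability.* Condition on the internal randomness of the algorithm. We may assume that it makes exactly $N$ calls and is defined on all sequences of answers. Regard its output as an additional query point $\mathbf q^{N+1}$.

Consider a simulated run in which call $m$ is answered using $Q_m$. Its query point $\mathbf q^m$ depends only on keys of rank at most $m-1$, and is independent of the remaining keys. It therefore fails to be $(m-1)$-blind with probability at most $\Lambda J/D$.

Since $N+1\le\Lambda$, the probability of any such failure is at most $\Lambda^2J/D\le1/\Lambda$. If there is no failure, Step 2 and induction show that the simulated and true runs coincide. The true output $\mathbf x\in\mathcal S$ is then $N$-blind.

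*Step 4: the residual of the output.* Let $\mathbf x'=\operatorname{Prox}_{Q,1/\Lambda}(\mathbf x)$. We have $\|\mathbf x'-\mathbf x\|\le1/\Lambda\le\eta/2$, so $\|\mathbf x'\|<2$. By (12), $\mathbf x'$ is $N$-shallow. Lemma 2.2 gives $\nabla f(\mathbf x)\in\partial P(\mathbf x')/(2L_P)$. By (2) and Theorem 4.5,

$$\operatorname{StatRes}(\mathbf x)\ge\frac{\frac38\sqrt{d/M}}{12M^{3/2}\sqrt d}=\frac1{32M^2}\ge2\varepsilon.$$

This proves (ii). ∎

To compare the two bounds, consider all instances of case (b), in all dimensions, with $\mathcal S$ in the unit ball and $f$ as in Theorem 5.1(i). Let $\mathcal N(\Lambda,\varepsilon)$ be the least worst-case number of calls that achieves $\operatorname{StatRes}\le\varepsilon$ with probability at least $1/2$.

**Corollary 5.2.** *For every $\varepsilon\in(0,1/1600]$,*

$$1-\frac C{\log(1/\varepsilon)}\le\liminf_{\Lambda\to\infty}\frac{\log\mathcal N(\Lambda,\varepsilon)}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{\log\mathcal N(\Lambda,\varepsilon)}{\log\Lambda}\le1.$$

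*In particular, no bound $\mathcal N(\Lambda,\varepsilon)\le\chi(\varepsilon)\Lambda^a$ holds with a fixed $a<1$, however fast the finite function $\chi$ grows as $\varepsilon\to0$.*

*Proof.* The lower bound is Theorem 5.1. For the upper bound, run FPSA as in Theorem 3.1(ii), with $\sigma=1$, and return the iterate with the smallest residual. ∎

**Remark 5.3.** On the hard instances, $\nabla f$ is Lipschitz continuous and the merit function of [7] is semialgebraic, hence KL. The global convergence theorem of [7] applies, so FPSA converges to an exact lifted stationary point on each of them. That theorem therefore cannot be supplemented by a rate for StatRes that is uniform over the dimension and $\Lambda$, for FPSA or for any other algorithm in Definition 2.4.

**Remark 5.4.** The lower bound does not hold for every feasible set. Consider case (b) on a single standard simplex. At the $i$-th vertex, with gradient $\mathbf y$, the residual is at most $\max_jy_j-y_i$. Moving to a maximizing vertex increases $f$ by at least this amount. So $O(1/\varepsilon)$ calls suffice when $1\le f\le2$, regardless of $\Lambda$.

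## 6 Conclusions

We determined the worst-case exponent of the denominator's curvature in the dimension-free complexity of the lifted stationary residual, in the limit of small fixed accuracy. This exponent is one, and FPSA attains it. A convex denominator with bounded slope, a known constant numerator, proximal access to the denominator and randomization do not lower it, even in combination. We have not determined the exact exponent at a given $\varepsilon>0$, nor the complexity when the dimension is much smaller than $\Lambda$.

## References

1. H. Abbaszadehpeivasti, E. de Klerk, M. Zamani: On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566 (2021).
2. R. I. Boţ, M. N. Dao, G. Li: Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. Math. Oper. Res. 47, 2415–2443 (2022).
3. R. I. Boţ, G. Li, M. Tao: A full splitting algorithm for fractional programs with structured numerators and denominators. arXiv:2312.14341 (2023).
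4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: Lower bounds for finding stationary points I. Math. Program. 184, 71–120 (2020).
5. Y. Ding, Y. Yuan: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026).
6. S. Gratton, Ph. L. Toint: Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970 (2026).
7. D. Han, M. Tao, Z. Xia: A single-loop proximal subgradient algorithm for a class structured fractional programs. arXiv:2503.12176 (2025).
8. J.-B. Hiriart-Urruty, C. Lemaréchal: Convex Analysis and Minimization Algorithms I. Springer, Berlin (1993).
9. M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre: Generalized power method for sparse principal component analysis. J. Mach. Learn. Res. 11, 517–553 (2010).
10. V. Klee, G. J. Minty: How good is the simplex algorithm? In: Inequalities III, 159–175. Academic Press, New York (1972).
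11. S. Kong, A. S. Lewis: The cost of nonconvexity in deterministic nonsmooth optimization. Math. Oper. Res. 49 (2024).
12. G. Kornowski: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026).
13. G. Kornowski, O. Shamir: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. 23 (2022).
14. A. S. Nemirovski, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).
15. M. Tao: Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306 (2026).
16. B. Woodworth, N. Srebro: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. 29 (2016).
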